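\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Van}{\mathcal{V}_{\mathrm{an}}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\AN}{\mathrm{AN}}
\newcommand{\bd}{\mathrm{bd}}

\title{Continuity of Optimization in Causal Models:\\ A Graphical Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

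\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which optimization problems in a causal model are stable under transport perturbations of the model. Visentin and Cheridito proved continuity under the $G$-causal Wasserstein distance for a convex loss and a single control that observes the parents of the target. We allow any number of controls, arbitrary observation sets, non-convex losses, and a family of distances that contains the standard, adapted and $G$-causal Wasserstein distances. Graphical conditions, checkable in polynomial time, decide whether the values of Lipschitz losses are always Lipschitz, always continuous but not always uniformly so, or sometimes discontinuous. In particular, the acyclicity assumption of Visentin and Cheridito is necessary, and their convexity assumption can be dropped. We apply the results to causal regression and mean-variance portfolio optimization.
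\end{abstract}

\section{Introduction}

A stochastic optimization problem is rarely solved under the true distribution. More often it is solved under an estimate, such as the output of a generative model. One then needs to know in which distance the estimate has to be accurate for the optimal value to be accurate, and the answer depends on what the controls can observe.

For multi-stage problems the standard Wasserstein distance is too weak, and the adapted one suffices \citep{pflug,backhoff}. For causal models on a directed acyclic graph (DAG) $G$, \citet{ce} introduced the $G$-causal Wasserstein distance $W_G$ and used it to control average treatment effects. The main continuity theorem of \citet{vc}, which is our starting point, concerns the value
\begin{equation}\label{eq:source}
\inf_h\ \Eb^\mu\big[Q(X_T,h(X_{\PA(T)}))\big].
\end{equation}
It states that \eqref{eq:source} is $W_G$-continuous (the proof gives a Lipschitz bound) if $Q$ is Lipschitz in the state, $Q$ is convex in the control, and contracting the target set $T$ to one vertex leaves $G$ acyclic. An example shows that the standard distance cannot be used instead.

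Problems with several differently informed controls are known as static teams \citep{radner}. For bounded continuous losses their values are continuous in total variation and upper semicontinuous under weak convergence \citep{hy}. A recent preprint of \citet{ot}, which we cite from memory and could not consult, announces Lipschitz continuity of team values under $W_G$ and compares $W_G$ with adapted distances. We claim no novelty for the $W_G$-Lipschitz bound when each control observes a set that contains all its ancestors, which follows from the usual argument of carrying a policy along a coupling.

In this paper we give conditions that are both necessary and sufficient, for arbitrary observation sets. We treat all distances $W_H$ in which $H$ is obtained from $G$ by adding edges and merging vertices. There turn out to be only two obstructions to stability. The first is \emph{confounding}: a control would benefit from an ancestor that it does not observe, and a small perturbation can write this ancestor into the last digits of an observation. The second is a \emph{leak}: the couplings admitted by $W_H$ can mask what a control observes with a variable that it does not know. As in \citet{vc}, the controls do not act on the state.

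\textbf{Contributions.}
\begin{itemize}
\item For every DAG, every decision structure and every distance $W_H$, we decide whether the value is Lipschitz, merely continuous, or discontinuous (Theorem~\ref{thm:main}).
\item For $W_G$ we obtain a dichotomy with the optimal Lipschitz constant. It removes convexity from the theorem of \citet{vc} and shows that their assumption on the graph cannot be weakened (Corollaries~\ref{cor:three} and~\ref{cor:single}).
\item When $W_G$-continuity fails, we identify the size of the jump at every model (Theorem~\ref{thm:envelope}).
\item We exhibit a problem that is $W_G$-Lipschitz but is not uniformly continuous under the adapted distance of any causal ordering (Example~\ref{ex:collider}).
\item We derive bounds for least squares regression and mean-variance optimization, whose losses are not uniformly Lipschitz (Section~\ref{sec:app}).
\end{itemize}

\section{Background}

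\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and $W$ is the standard Wasserstein distance of order one. For an index set $B$ we write $x_B$ for a subvector and $\mu_B$ for a marginal. All maps are Borel. A \emph{uniform} variable is uniform on $(0,1)$, and a \emph{sign} is uniform on $\{-1,1\}$.

\subsection{Structural Causal Models}

Fix a DAG $G$ on $V=\{1,\dots,d\}$. For $B\subseteq V$, let $\PA(B)$ be the set of vertices outside $B$ with a child in $B$. Let $\AN(B)\supseteq B$ be the set of vertices with a directed path to $B$; paths of length zero are always allowed. We call $B$ \emph{ancestral} if $\AN(B)=B$. A directed path that leaves an ancestral set cannot return to it. The \emph{components} of $B$ are the connected components of the subgraph induced on $B$, with directions ignored.

\begin{definition}[$G$-compatible distribution]
We write $\mu\in\Pc_G$ if $\mu$ is a distribution on $\Rb^d$ with finite first moment and $\mu(dx)=\prod_v\mu(dx_v\mid x_{\PA(v)})$.
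\end{definition}

This factorization holds exactly when $\mu$ is the law of a structural causal model (SCM) $X_v=f_v(X_{\PA(v)},U_v)$ with independent noises $U_v$ \citep[Remark 3.2]{ce}. We fix versions of the conditional laws and set
\[
\kappa^\mu_C(x):=\prod_{v\in C}\mu(dx_v\mid x_{\PA(v)}),\qquad C\subseteq V.
\]
This is a distribution on $\Rb^C$ that depends only on $x_{\PA(C)}$. If $C\subseteq C'$ and $\PA(C)\cap C'=\emptyset$, it is a marginal of $\kappa^\mu_{C'}(x)$. If $C$ is ancestral, it equals $\mu_C$.

\subsection{Causal Wasserstein distances}

\begin{definition}[Coarsening]
A coarsening $H$ of $G$ is a DAG whose vertices are the blocks of a partition of $V$, such that every edge of $G$ either lies inside a block or induces an edge of $H$. We write $u\preceq v$ if $H$ has a directed path from the block of $u$ to the block of $v$, and use the same symbol for blocks. The union of the parent blocks of a block $b$ is denoted by $\PA_H(b)$.
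\end{definition}

\begin{definition}[$H$-causal Wasserstein distance]
A coupling $\pi$ of $\mu,\nu\in\Pc_G$ is $H$-bicausal if
\[
\pi(dx,dy)=\prod_b\pi_b\big(dx_b,dy_b\mid x_{\PA_H(b)},y_{\PA_H(b)}\big),
\]
where $\pi_b$ couples $\kappa_b^\mu(x)$ and $\kappa_b^\nu(y)$. We let $W_H(\mu,\nu)$ be the infimum of $\int\|x-y\|\,d\pi$ over these couplings.
\end{definition}

It does not matter whether the condition on $\pi_b$ is imposed everywhere or $\pi$-almost everywhere, since the product coupling can be used on a null set. By \citet[Corollary 3.5]{ce}, the choice $H=G$ gives the distance $W_G$ used by \citet{vc}. A single block gives $W$. Ordering the vertices compatibly with $G$ and drawing all forward edges gives the adapted Wasserstein distance $AW$ of that ordering. Multiplying the kernels of a $G$-bicausal coupling within each block shows that
\[
W\le W_H\le W_G .
\]
Since $W_H$ need not satisfy the triangle inequality, continuity always means sequential continuity.

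\section{Stable optimization in Structural Causal Models}

We consider controls $k=1,\dots,m$ and a loss made of terms $j=1,\dots,r$.

\begin{definition}[Decision structure and value]
A decision structure $\Sc$ assigns to each control $k$ an observation set $S_k\subseteq V$, and to each term $j$ a target set $T_j\subseteq V$ and a set of controls $K_j$. A \emph{Lipschitz loss} consists of action spaces $\mathbb A_k$, which are nonempty Borel subsets of Polish spaces, and functions $Q_j:\Rb^{T_j}\times\prod_{k\in K_j}\mathbb A_k\to\Rb$, such that $Q_j(\cdot,a)$ is $L_j$-Lipschitz for all $a$ and $\inf_aQ_j(0,a)>-\infty$. Its value is
\[
\Vc(\mu):=\inf_{h_1,\dots,h_m}\ \sum_{j=1}^r\Eb^\mu\Big[Q_j\big(X_{T_j},(h_k(X_{S_k}))_{k\in K_j}\big)\Big],\qquad\mu\in\Pc_G .
\]
The \emph{ancestral value} $\Van\le\Vc$ is obtained by replacing each $S_k$ with $A_k:=\AN(S_k)$.
\end{definition}

Both values are finite. By Fubini's theorem they do not change if we admit \emph{randomized policies}, in which all $h_k$ also depend on a common random element $Z$ independent of $X$.

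A control is interested in the targets of its terms, and also in the information on which the other controls in these terms act. To describe this, let $\partial_k(N)$ be the set of $v\in A_k$ with a directed path to $N$ whose only vertex in $A_k$ is $v$.

\begin{definition}[Requisite sets and confounding]
The requisite sets $R_k\subseteq A_k$ are the smallest sets such that
\[
\partial_k(N_j)\subseteq R_k\quad\text{whenever }k\in K_j,\qquad\text{where } N_j:=T_j\cup\bigcup_{l\in K_j}R_l .
\]
We put $B_j:=\AN(N_j)$ and $D_k:=\AN(R_k)$. The structure $\Sc$ is \emph{unconfounded} if $R_k\subseteq S_k$ for all $k$, and \emph{confounded} otherwise.
\end{definition}

The requisite sets are found by starting from empty sets and repeating the update $R_k\leftarrow\bigcup_{j:k\in K_j}\partial_k(N_j)$ at most $md$ times.

\begin{remark}
Requisite observations are a classical notion for influence diagrams \citep{shachter,ln}, and our iteration is in the spirit of the multi-agent analysis of \citet{mk}. See \citet{merwijk} and \citet{carey} for completeness questions. We need the optimal value to survive the simultaneous removal of all other observations, without any recall assumption, and we prove this in Lemma~\ref{lem:reduction}.
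\end{remark}

Confounding does not depend on the distance. The second obstruction does.

\begin{definition}[Leak]
Let $\Gamma$ be the undirected graph on the pairs $(j,v)$ with $v\in B_j$, with two kinds of edges:
\begin{itemize}
\item a \emph{move} joins $(j,v)$ and $(j,w)$ if $v$ and $w$ are adjacent in $G$;
\item a \emph{switch} through the control $k$ joins $(j,v)$ and $(j',v)$ if $k\in K_j\cap K_{j'}$ and $v\in D_k$.
\end{itemize}
Given a coarsening $H$ and $u\in V$, let $\Gamma_u$ be the subgraph induced on the pairs $(j,v)$ with $u\preceq v$. A \emph{leak} is a path in $\Gamma_u$ from a vertex $(j_0,u)$ to a vertex $(j,v)$, such that $v\in A_k$ and $u\notin A_k$ for some $k\in K_j$. A leak is \emph{short} if it has one edge.
\end{definition}

Since $A_k$ is ancestral, a short leak is the same as an edge $v\to u$ of $G$ inside one block, with $v\in A_k$ and $u\in B_j\setminus A_k$ for some $j$ and $k\in K_j$. Leaks can be detected by graph search. So all conditions in our main result can be checked in polynomial time.

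\begin{theorem}[Trichotomy]\label{thm:main}
Let $G$ be a DAG, $H$ a coarsening of $G$, and $\Sc$ a decision structure.
\begin{enumerate}[(i)]
\item If $\Sc$ is unconfounded and has no leak, then for every Lipschitz loss and all $\mu,\nu\in\Pc_G$,
\[
|\Vc(\mu)-\Vc(\nu)|\le\Big(\sum_jL_j\sqrt{|T_j|}\Big)\,W_H(\mu,\nu).
\]
\item If $\Sc$ is unconfounded and has a leak but no short leak, then $\Vc$ is $W_H$-continuous on $\Pc_G$ for every Lipschitz loss. However, for some bounded Lipschitz loss with finite action spaces there are $\mu_\varepsilon,\nu_\varepsilon\in\Pc_G$, supported in a fixed compact set, with
\[
W_H(\mu_\varepsilon,\nu_\varepsilon)\to0\qquad\text{and}\qquad\Vc(\nu_\varepsilon)-\Vc(\mu_\varepsilon)\ge1 .
\]
\item If $\Sc$ is confounded or has a short leak, then for some jointly convex Lipschitz loss with Euclidean action spaces, $\Vc$ is $W_H$-discontinuous at a finitely supported $\mu\in\Pc_G$.
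\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{proof:i}--\ref{proof:iii}.
\end{proof}

The next theorem describes the behavior of $\Vc$ under $W_G$ for a given loss at a given model.

\begin{theorem}[Size of the jumps]\label{thm:envelope}
For every decision structure and every Lipschitz loss, $\Van$ is $(\sum_jL_j)$-Lipschitz under $W_G$, and
\[
\liminf_{W_G(\mu,\nu)\to0}\Vc(\nu)=\Van(\mu),\qquad\mu\in\Pc_G .
\]
If $\Sc$ is unconfounded, then $\Vc=\Van$. If the $Q_j$ are bounded and continuous, then for any $\Sc$ the value $\Vc$ is $W_G$-continuous at $\mu$ if and only if $\Vc(\mu)=\Van(\mu)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:envelope}.
\end{proof}

We call $\Sc$ continuous, or Lipschitz, under a distance if $\Vc$ has this property for every Lipschitz loss.

\begin{corollary}[The three classical distances]\label{cor:three}\leavevmode
\begin{enumerate}[(a)]
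\item $\Sc$ is $W_G$-continuous if and only if it is unconfounded. In that case $\Vc$ is $(\sum_jL_j)$-Lipschitz.
\item $\Sc$ is $AW$-continuous if and only if it is unconfounded.
\item $\Sc$ is $W$-continuous if and only if it is unconfounded and no edge leads from $A_k$ to $B_j\setminus A_k$ with $k\in K_j$. In that case it is $W$-Lipschitz.
\end{enumerate}
\end{corollary}
\begin{proof}
There are no short leaks if all blocks are singletons, so (a) and (b) follow from the two theorems. In (c), the condition on edges says that there is no short leak, and we must show that there is then no leak at all. For $k\in K_j$, the set $B_j\cap A_k=D_k$ (Lemma~\ref{lem:sets}) is a union of components of $B_j$. Hence, as $(j,w)$ runs along a path in $\Gamma$, the component of $w$ in $B_j$ remains the same set. If the last vertex $v$ lies in $A_k$, so does this whole set, which contains the first vertex $u$.
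\end{proof}

The constant in (a) cannot be improved in general, as the loss $Q(x,a)=Lx_t$ and two Dirac masses show.

\begin{corollary}[One control]\label{cor:single}
Consider one control with observation set $S$ and one term with target set $T$.
\begin{enumerate}[(a)]
\item The structure is $W_G$-continuous if and only if every directed path from $\AN(S)$ to $T$ meets $S$.
\item For $S=\PA(T)$, this holds if and only if contracting $T$ leaves $G$ acyclic.
\item The structure is $AW$-Lipschitz if and only if the condition in (a) holds and, for every component $C$ of $\AN(T)\setminus\AN(S)$, all of $\PA(C)$ precedes all of $C$ in the ordering.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $R_1=\partial_1(T)$ and $B_1=\AN(T)$. The set $\partial_1(T)$ consists of the last vertices in $\AN(S)$ of the directed paths from $\AN(S)$ to $T$, which gives (a). A directed path that enters $T$ from outside meets $\PA(T)$. So for $S=\PA(T)$ the condition reads $T\cap\AN(\PA(T))=\emptyset$. This says that no directed path leaves $T$ and returns, which gives (b).

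For (c), a leak starting at $u\in C$ first enters $\AN(S)$ at a parent of $C$, which must come after $u$. Conversely, $\PA(C)\subseteq\AN(S)$. If some $p\in\PA(C)$ comes after the first vertex $u$ of $C$, then a path from $u$ to $p$ through $C$ is a leak.
\end{proof}

Part (b) contains the continuity theorem of \citet{vc}, without convexity and with a converse. With several controls new phenomena appear. Both examples below have a single term, with $T=\{3\}$, $S_1=\{1\}$ and $S_2=\{2\}$.

\begin{example}
Let $G$ be the chain $1\to2\to3$. By Corollary~\ref{cor:single}, each control alone gives a $W_G$-Lipschitz problem. Together they give $R_1=\{1\}$ and $R_2=\{1,2\}\not\subseteq S_2$. The joint problem is therefore discontinuous even under $W_G$. The second control has no use for $X_1$ in predicting $X_3$, but could use it to predict the first control.
\end{example}

\begin{example}\label{ex:collider}
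Let $G$ be the collider $1\to3\leftarrow2$. The structure is unconfounded, hence $W_G$-Lipschitz. For the ordering $(1,2,3)$ the path $1,3,2$ is a leak, and for the ordering $(2,1,3)$ its reversal is one. So under either adapted distance the structure is continuous, but uniform continuity fails. Under $W$ the edge $1\to3$ is a short leak. All three cases of Theorem~\ref{thm:main} thus occur for one structure.
\end{example}

\section{Applications}\label{sec:app}

The two problems studied numerically by \citet{vc} have losses that are not uniformly Lipschitz. We handle them with a statement that involves no loss function.

\begin{proposition}[Transfer of policies]\label{prop:policy}
Let $\Sc$ be unconfounded, let $\pi$ be a $G$-bicausal coupling of $\mu,\nu\in\Pc_G$, and let $(h_k)$ be a policy. For $X\sim\mu$ there is a randomized policy $a_k=h_k'(X_{S_k},Z)$ such that, for every $j$, the law of $(X_{T_j},a_{K_j})$ equals the law of $(x_{T_j},(h_k(y_{S_k}))_{k\in K_j})$ under $\pi$.
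\end{proposition}
\begin{proof}
See Appendix~\ref{proof:envelope}.
\end{proof}

In the rest of this section all models have finite second moments, and $W_{G,2}$ is the infimum of $\delta(\pi):=(\int\|x-y\|^2d\pi)^{1/2}$ over $G$-bicausal couplings.

\subsection{Causal regression}

\begin{corollary}
Let $e(\mu):=\inf_h(\Eb^\mu\|X_T-h(X_S)\|^2)^{1/2}$. If every directed path from $\AN(S)$ to $T$ meets $S$, then $|e(\mu)-e(\nu)|\le W_{G,2}(\mu,\nu)$. Otherwise $e$ is $W_{G,2}$-discontinuous.
\end{corollary}
\begin{proof}
The bound follows from Proposition~\ref{prop:policy}, Minkowski's inequality and symmetry. If the condition fails, there is a directed path to $T$ that meets $\AN(S)$ only in its first vertex and avoids $S$. Let $X\sim\mu$ equal one common sign on this path and zero elsewhere. Then $e(\mu)\ge1$. For the perturbation $Y\sim\mu_\varepsilon$ of Lemma~\ref{lem:hide}, the vector $Y_S$ determines the sign, and hence $X_T$. So $e(\mu_\varepsilon)\le\varepsilon\sqrt d$, while $W_{G,2}(\mu,\mu_\varepsilon)\le\varepsilon\sqrt d$.
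\end{proof}

\subsection{Mean-variance portfolio optimization}

Let $X_T$ be a vector of returns. Trading desk $k$ observes $X_{S_k}$ and chooses a position in a nonempty bounded Borel set $\mathbb A_k\subseteq\Rb^T$. Let $M$ bound the norm of the total position. For $\gamma\ge0$, let $\Vc_{\rm mv}(\mu)$ be the infimum of
\[
J(P):=-\Eb P+\tfrac\gamma2\mathrm{Var}(P),\qquad P=\Big\langle X_T,\sum_kh_k(X_{S_k})\Big\rangle .
\]

\begin{corollary}
Suppose that the structure with a single term, which contains $T$ and all desks, is unconfounded. With $s(\mu):=(\Eb^\mu\|X_T\|^2)^{1/2}$,
\[
|\Vc_{\rm mv}(\mu)-\Vc_{\rm mv}(\nu)|\le\Big(M+\tfrac\gamma2M^2\big(s(\mu)+s(\nu)\big)\Big)W_{G,2}(\mu,\nu).
\]
\end{corollary}
\begin{proof}
Randomization does not lower the value, because $\mathrm{Var}(P)\ge\Eb\,\mathrm{Var}(P\mid Z)$. Given a policy and a $G$-bicausal $\pi$, let $P$ and $P'$ be the inner products of $\sum_kh_k(y_{S_k})$ with $x_T$ and with $y_T$. Proposition~\ref{prop:policy} gives $\Vc_{\rm mv}(\mu)\le J(P)$. The means of $P$ and $P'$ differ by at most $M\delta(\pi)$, and so do their standard deviations, which are bounded by $Ms(\mu)$ and $Ms(\nu)$. Take the infimum over policies and couplings, and then exchange $\mu$ and $\nu$.
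\end{proof}

\appendix

\section{Auxiliary results}

We use freely that probability kernels between Euclidean spaces can be disintegrated measurably, and can be realized as Borel functions of their argument and a uniform variable \citep{kallenberg}. Given $\mu\in\Pc_G$, we let $f_v(x_{\PA(v)},\cdot)$ be the quantile function of $\mu(dx_v\mid x_{\PA(v)})$.

\begin{lemma}[Recovering the noise]\label{lem:noise}
Let $X\sim\mu\in\Pc_G$ and let $(Z_v)$ be independent uniforms, independent of $X$. There are independent uniforms $(U_v)$ such that $U_v$ is a function of $(X_v,X_{\PA(v)},Z_v)$ and $X_v=f_v(X_{\PA(v)},U_v)$ almost surely.
\end{lemma}
\begin{proof}
Let $F$ be the distribution function of $\mu(dx_v\mid X_{\PA(v)})$, and put $U_v=(1-Z_v)F(X_v-)+Z_vF(X_v)$. Condition on the pairs $(X_w,Z_w)$ that precede $v$ in a topological order. Then $U_v$ is the distributional transform of $X_v$, so it is uniform and the quantile function maps it back to $X_v$ \citep{rusch}.
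\end{proof}

A \emph{chain to $(j,z)$} is a sequence $(j_0,z_0),k_1,(j_1,z_1),\dots,k_n,(j_n,z_n)=(j,z)$, with $n\ge0$, such that
\[
z_0\in T_{j_0},\qquad k_i\in K_{j_{i-1}}\cap K_{j_i},\qquad z_i\in\partial_{k_i}(\{z_{i-1}\}).
\]
Note that $\AN(z)$ is then contained in $\AN(z_0)$ and in every $A_{k_i}$.

\begin{lemma}[Requisite sets]\label{lem:sets}\leavevmode
\begin{enumerate}[(a)]
\item If $k\in K_j$, then $N_j\cap A_k=R_k$ and $B_j\cap A_k=D_k$.
\item If $k\in K_j$ and $v\in D_k\setminus R_k$, then all children of $v$ in $B_j$ belong to $D_k$.
\item For every $z\in N_j$ there is a chain to $(j,z)$. For every $z\in R_k$ there is a chain with $n\ge1$, $k_n=k$ and $z_n=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $R_k\subseteq N_j\cap A_k\subseteq\partial_k(N_j)\subseteq R_k$, and hence $D_k\subseteq B_j\cap A_k$. If $v\in B_j\cap A_k$, take a directed path from $v$ to $N_j$. Its last vertex in $A_k$ lies in $\partial_k(N_j)=R_k$, so $v\in D_k$.

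(b) A child in $B_j\setminus D_k=B_j\setminus A_k$ has a directed path to $N_j$ outside $A_k$. This would give $v\in\partial_k(N_j)=R_k$.

(c) Elements of $T_j$ have chains with $n=0$. We proceed by induction on the iteration that computes the requisite sets. When $z$ is added to $R_k$, we have $z\in\partial_k(\{z'\})$ for some $z'$ already in $N_{j'}$, where $k\in K_{j'}$. For any $j$ with $k\in K_j$, append $k,(j,z)$ to a chain to $(j',z')$.
\end{proof}

Our counterexamples are built from chains as follows. A \emph{relay} of a Lipschitz function $s(x_{z_0})$ along a chain gives the control $k_i$ a new action coordinate $\rho_i$, for $i=1,\dots,n$. It sets $\rho_0:=s(x_{z_0})$ and adds the penalty $|\rho_{i-1}-\rho_i|$ to the term $j_{i-1}$. This respects the structure, and the \emph{output} $\rho_n$ may be used as an argument of the term $j_n$. A control that occurs several times receives several coordinates.

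\begin{lemma}[Reduction to requisite sets]\label{lem:reduction}
Let $X\sim\mu\in\Pc_G$. For every randomized policy $a_k=h_k(X_{A_k},Z)$ there is a randomized policy $a'$, in which control $k$ observes only $X_{R_k}$, such that $(X_{T_j},a_{K_j})$ and $(X_{T_j},a'_{K_j})$ have the same law for every $j$. Consequently the observation sets $R_k$ yield the value $\Van$, and $\Vc=\Van$ if $\Sc$ is unconfounded.
\end{lemma}
\begin{proof}
The controls will simulate the missing coordinates consistently from common randomness.

The \emph{moral graph} of an ancestral set $B$ joins two vertices of $B$ if they are adjacent in $G$ or have a common child in $B$. If a set $C''$ separates $C$ from $C'$ in this graph, then $X_C$ and $X_{C'}$ are independent given $X_{C''}$ \citep{ldll}. No density is required for this.

For $N\subseteq V$, delete $N$ from the moral graph of $\AN(N)$, and call the remaining connected components the \emph{pieces} of $N$. Let $\bd(C)\subseteq N$ be the set of neighbors of a piece $C$ in the moral graph. It separates $C$ from the rest of $\AN(N)$. So, given $X_N$, the pieces are independent with laws $\mu(dx_C\mid X_{\bd(C)})$.

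For each pair of disjoint sets $C,C'\subseteq V$, fix a map $\psi_{C,C'}$ that realizes $\mu(dx_C\mid x_{C'})$. Take independent uniforms $(Z'_C)_{C\subseteq V}$ and $(Z''_v)_{v\in V}$, independent of $(X,Z)$. For each $N$, define $X^N$ to equal $X$ on $N$, and set
\[
X^N_C:=\psi_{C,\bd(C)}(X_{\bd(C)},Z'_C)\ \text{ for each piece }C,\qquad
X^N_v:=f_v(X^N_{\PA(v)},Z''_v)\ \text{ for }v\notin\AN(N).
\]
Then $X^N\sim\mu$, and $X^N$ is a function of $(X_N,Z',Z'')$. We claim that
\begin{equation}\label{eq:consistent}
X^{N_j}_{A_k}=X^{R_k}_{A_k}\qquad\text{whenever }k\in K_j .
\end{equation}
On $R_k$ both sides equal $X$. By Lemma~\ref{lem:sets}(b), a vertex of $D_k\setminus R_k$ has the same neighbors in the moral graphs of $B_j$ and of $D_k$. Since $N_j\cap D_k=R_k$, every piece of $R_k$ is therefore a piece of $N_j$ with the same boundary. So the two sides agree on $D_k$. On $A_k\setminus D_k=A_k\setminus B_j$ they obey the same recursion, whose inputs lie in $A_k$. This proves \eqref{eq:consistent}.

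Put $a'_k:=h_k(X^{R_k}_{A_k},Z)$. By \eqref{eq:consistent} and $T_j\subseteq N_j$, the pair $(X_{T_j},a'_{K_j})$ is the same function of $(X^{N_j},Z)$ as $(X_{T_j},a_{K_j})$ is of $(X,Z)$. These two arguments have the same law.
\end{proof}

The next lemma allows a different coupling for each term of the loss.

\begin{lemma}[Comparison of values]\label{lem:transfer}
Let $\mu,\nu\in\Pc_G$, let $X\sim\mu$, and let $Z$ be independent of $X$. Suppose that there are random vectors $Y^j\sim\nu_{B_j}$ and maps $\phi_k$ such that $Y^j_{D_k}=\phi_k(X_{A_k},Z)$ whenever $k\in K_j$. Then
\[
\Van(\mu)-\Van(\nu)\le\sum_jL_j\,\Eb\|X_{T_j}-Y^j_{T_j}\| .
\]
\end{lemma}
\begin{proof}
Let $h$ be a policy with observation sets $R_k$. The action $a_k:=h_k(Y^j_{R_k})$ is the same for all $j$ with $k\in K_j$, and it is a function of $(X_{A_k},Z)$. Hence
\[
\Van(\mu)\le\sum_j\Eb Q_j(X_{T_j},a_{K_j})\le\sum_j\Eb Q_j(Y^j_{T_j},a_{K_j})+\sum_jL_j\Eb\|X_{T_j}-Y^j_{T_j}\| .
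\]
The first sum on the right is the loss of $h$ under $\nu$. Its infimum is $\Van(\nu)$ by Lemma~\ref{lem:reduction}.
\end{proof}

Storing information in a small perturbation is a familiar device in adapted transport; see for instance \citet{bbp}. On a DAG it takes the following form.

\begin{lemma}[Encoding the ancestors]\label{lem:hide}
For $X\sim\mu\in\Pc_G$ and $\varepsilon>0$ there is $Y\sim\mu_\varepsilon\in\Pc_G$ such that $(X,Y)$ is $G$-bicausal, $\|X-Y\|\le\varepsilon\sqrt d$, and $Y_v$ and $X_{\AN(v)}$ are functions of each other for every $v$.
\end{lemma}
\begin{proof}
Choose Borel isomorphisms $\iota_v:\Rb^{\AN(v)}\to[0,1)$ and put $Y_v:=\varepsilon\lfloor X_v/\varepsilon\rfloor+\varepsilon\iota_v(X_{\AN(v)})$. Then $|X_v-Y_v|\le\varepsilon$, and the fractional part of $Y_v/\varepsilon$ determines $X_{\AN(v)}$. In particular $Y_{\PA(v)}$ determines $X_{\AN(v)\setminus\{v\}}$, so $Y_v$ is a function of $Y_{\PA(v)}$ and the noise $U_v$ of $X_v$. Thus $X$ and $Y$ are SCMs on $G$ driven by the same noises, and their joint law is $G$-bicausal.
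\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:envelope} and Proposition~\ref{prop:policy}}\label{proof:envelope}

By disintegrating its kernels, we can realize a $G$-bicausal coupling as $X\sim\mu$ and $Y_v=g_v(X_v,X_{\PA(v)},Y_{\PA(v)},Z_v)$, with independent uniforms $Z_v$ independent of $X$. Then $Y_{A_k}$ is a function of $(X_{A_k},Z)$. Applying Lemma~\ref{lem:reduction} to $a_k=h_k(Y_{S_k})$ proves Proposition~\ref{prop:policy}. Lemma~\ref{lem:transfer} with $Y^j=Y_{B_j}$, together with symmetry, proves the Lipschitz bound for $\Van$. The identity $\Vc=\Van$ for unconfounded structures is part of Lemma~\ref{lem:reduction}.

Since $\Vc\ge\Van$, the lower limit is at least $\Van(\mu)$. For $Y\sim\mu_\varepsilon$ as in Lemma~\ref{lem:hide}, the vector $Y_{S_k}$ determines $Y_{A_k}$. So $\Vc(\mu_\varepsilon)=\Van(\mu_\varepsilon)\to\Van(\mu)$, which gives equality.

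For the last claim it remains to show that $\Vc$ is upper semicontinuous if the $Q_j$ are bounded and continuous; compare \citet{hy}. Sets with $\mu_{S_k}$-null boundary form an algebra that generates the Borel sets. Hence each $h_k$ is a limit in $\mu$-probability of finitely valued maps that are continuous $\mu$-almost everywhere, and such policies suffice to approach $\Vc(\mu)$. The expected loss of such a policy is weakly continuous at $\mu$, and $W_G$-convergence implies weak convergence. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{proof:i}

Let $\pi$ be an $H$-bicausal coupling of $\mu$ and $\nu$. Under $\pi$, the vector $y_{A_k}$ may depend on coordinates of $x$ outside $A_k$. We remove this dependence by running $\pi$ on several partly independent copies of its noise, without changing the law of any pair $(x_v,y_v)$. Independent copies of noise variables are used for a different purpose in the inflation technique of \citet{wolfe}.

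Consider arrays $\omega=(\omega_b)_b$, where $\omega_b$ has one entry $\omega_u$ for each $u\in b$ and one further entry $\omega_b^*$. Define $x(\omega)$ and $y(\omega)$ recursively by
\[
x_v=f_v(x_{\PA(v)},\omega_v),\qquad y_b=g_b(x_b,x_{\PA_H(b)},y_{\PA_H(b)},\omega_b^*),
\]
where $g_b$ realizes the conditional law of $y_b$ given $x_b$ under $\pi_b$. These maps have three properties.
\begin{itemize}
\item[(P1)] If the entries of $\omega$ are independent uniforms, then $(x(\omega),y(\omega))\sim\pi$.
\item[(P2)] $x_v$ depends only on $(\omega_u)_{u\in\AN(v)}$, and $y_v$ only on $(\omega_b)_{b\preceq v}$.
\item[(P3)] If $\omega_b$ has independent uniform entries and the other blocks are held fixed, then $y_b\sim\kappa_b^\nu(y)$.
\end{itemize}

Let $X\sim\mu$, with noises $U$ as in Lemma~\ref{lem:noise}. Write $\Gamma_b:=\Gamma_u$ for $u\in b$. For every block $b$ and every connected component $\alpha$ of $\Gamma_b$, define a random array $\omega_b^\alpha$. Its entry at $u\in b$ is $U_u$ if $\alpha$ contains a vertex of the form $(j_0,u)$. All other entries are new independent uniforms. Let $Z$ collect these new variables and the $Z_v$ of Lemma~\ref{lem:noise}.

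For a vertex $(j,v)$ of $\Gamma$ and $b\preceq v$, let $\alpha_b(j,v)$ be the component of $(j,v)$ in $\Gamma_b$. Set
\[
\omega^{j,v}:=\big(\omega_b^{\alpha_b(j,v)}\big)_{b\preceq v},\qquad Y^j_v:=y_v(\omega^{j,v}).
\]

\textbf{Step 1: the cost.} The entries of $\omega^{j,v}$ are independent uniforms. If $u\in\AN(v)$, a directed path from $u$ to $v$ gives a path from $(j,u)$ to $(j,v)$ in $\Gamma_u$. So the entry of $\omega^{j,v}$ at $u$ is $U_u$. Therefore $x_v(\omega^{j,v})=X_v$, and by (P1),
\begin{equation}\label{eq:cost}
\Eb|X_v-Y^j_v|=\int|x_v-y_v|\,d\pi .
\end{equation}

\textbf{Step 2: the information.} Let $k\in K_j$ and $v\in D_k$. If also $k\in K_{j'}$, a switch joins $(j,v)$ and $(j',v)$ in every $\Gamma_b$ with $b\preceq v$. Hence $Y^j_v=Y^{j'}_v$. If $U_u$ occurs in $\omega^{j,v}$, then a path in $\Gamma_u$ leads from some $(j_0,u)$ to $(j,v)$. This path is not a leak, so $u\in A_k$, and $U_u$ is a function of $(X_{A_k},Z)$. Thus $Y^j_{D_k}=\phi_k(X_{A_k},Z)$ with $\phi_k$ independent of $j$.

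\textbf{Step 3: no noise is used twice.} We show that if a component $\alpha$ of $\Gamma_u$ contains $(j_0,u)$ and $(j,v)$, then it contains $(j,u)$. Follow a path in $\alpha$ from $(j_0,u)$ to $(j,v)$. We check that $(i,u)\in\alpha$ whenever the path is at a vertex $(i,w)$. This holds at the start and is unaffected by moves. Suppose that the path switches from $(i,w)$ to $(i',w)$ through $k$. Then $w\in A_k$, and the path so far is not a leak, so $u\in A_k$. Hence $u\in B_i\cap A_k=D_k$, and a switch joins $(i,u)$ to $(i',u)$.

\textbf{Step 4: the law.} Fix $j$, a topological order of $H$, and a block $b$. Let $\mathcal F$ be generated by all arrays attached to blocks before $b$. The coordinates of $Y^j$ in those blocks are $\mathcal F$-measurable. Partition $b\cap B_j$ into the nonempty sets
\[
C_\alpha:=\{v\in b\cap B_j:(j,v)\in\alpha\},
\]
where $\alpha$ is a component of $\Gamma_b$. For these $\alpha$, Step 3 shows that $U_u$ occurs in $\omega_b^\alpha$ only if $u\in C_\alpha$. So the corresponding arrays $\omega_b^\alpha$ are independent of each other and of $\mathcal F$.

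Since $\Gamma_b\subseteq\Gamma_{b'}$ for $b'\preceq b$, all $v\in C_\alpha$ have the same array $\omega^{j,v}$, which we call $\bar\omega^\alpha$. If $p$ is a parent of $v\in C_\alpha$, a move joins $(j,p)$ and $(j,v)$ in every $\Gamma_{b'}$ with $b'\preceq p$. This gives $Y^j_p=y_p(\bar\omega^\alpha)$, and it gives $p\in C_\alpha$ if $p\in b$. In particular $\kappa^\nu_{C_\alpha}$ is a marginal of $\kappa_b^\nu$. By (P3), given $\mathcal F$, the vectors $Y^j_{C_\alpha}$ are independent with laws $\kappa^\nu_{C_\alpha}(Y^j)$. Multiplying over $\alpha$ and $b$, we find that $Y^j$ has law $\prod_{v\in B_j}\nu(dy_v\mid y_{\PA(v)})=\nu_{B_j}$.

By Steps 2 and 4, Lemma~\ref{lem:transfer} applies. Together with $\Vc=\Van$ and \eqref{eq:cost}, it gives
\[
\Vc(\mu)-\Vc(\nu)\le\sum_jL_j\int\sum_{v\in T_j}|x_v-y_v|\,d\pi\le\sum_jL_j\sqrt{|T_j|}\int\|x-y\|\,d\pi .
\]
Take the infimum over $\pi$ and exchange $\mu$ and $\nu$. \qed

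\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{proof:ii}

\textbf{Continuity.} The use of Lusin's theorem below follows the approach to adapted topologies of \citet{eder} and \citet{bpp}.

Call the components of the sets $b\cap B_j$, over all blocks $b$, the \emph{cells} of $j$. List them according to a topological order of the blocks. A cell $C\subseteq b$ has $\PA(C)\cap b=\emptyset$, so its parents lie in earlier cells. Let $k\in K_j$. As there is no short leak, each cell of $j$ is contained in $D_k$ or disjoint from it. The cells contained in $D_k$ are the components of the sets $b\cap D_k$, so they do not depend on $j$.

Let $W_H(\mu,\nu_n)\to0$, and choose $H$-bicausal couplings $\pi_n$ with costs $\delta_n\to0$. For a cell $C\subseteq b$ the kernels $\kappa_C$ are marginals of the kernels $\kappa_b$, so
\begin{equation}\label{eq:cell}
\int W\big(\kappa^\mu_C(x),\kappa^{\nu_n}_C(y)\big)\,d\pi_n\le\delta_n .
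\end{equation}
Select a $W$-optimal coupling of $\kappa^\mu_C(x)$ and $\kappa_C^{\nu_n}(y)$, measurably in $(x_{\PA(C)},y_{\PA(C)})$ \citep[Corollary 5.22]{villani}. Use the product coupling on the null set where a first moment is infinite, and use the same selection for all terms of which $C$ is a cell. The product of these kernels over the cells of $j$ is a coupling $\lambda^j_n$ of $\mu_{B_j}$ and $(\nu_n)_{B_j}$.

Given $X\sim\mu$, all $\lambda_n^j$ are realized at once by recursions
\[
Y^j_C=g_{n,C}(X_C,X_{\PA(C)},Y^j_{\PA(C)},Z_C),
\]
with independent uniforms $Z_C$. Since $D_k$ is an ancestral union of cells common to all $j$ with $k\in K_j$, Lemma~\ref{lem:transfer} applies. The same holds with $\mu$ and $\nu_n$ exchanged. Thus
\[
|\Vc(\mu)-\Vc(\nu_n)|\le\sum_jL_j\int\|x-y\|\,d\lambda^j_n .
\]

Fix $j$ and let $(X,Y)\sim\lambda_n^j$, suppressing $n$. We prove that $\Eb\|X_C-Y_C\|\to0$ by induction over the cells. Put $P=\PA(C)$. By gluing, add a vector $X'_P$ such that $(X'_P,Y_P)$ has the law of $(x_P,y_P)$ under $\pi_n$. Then $X_P$ and $X'_P$ both have law $\mu_P$, and $\Eb\|X_P-X'_P\|\to0$ by the induction hypothesis. By \eqref{eq:cell},
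\[
\Eb\|X_C-Y_C\|=\Eb\,W\big(\kappa_C^\mu(X_P),\kappa_C^{\nu_n}(Y_P)\big)\le\delta_n+\Eb\,W\big(\kappa_C^\mu(X_P),\kappa_C^\mu(X'_P)\big).
\]
By Lusin's theorem, $\kappa_C^\mu$ is uniformly $W$-continuous on compact sets of $\mu_P$-measure arbitrarily close to one. So the last integrand tends to zero in probability. It is bounded by the sum of the first moments of $\kappa_C^\mu(X_P)$ and $\kappa_C^\mu(X'_P)$. These are integrable variables whose laws do not depend on $n$. Uniform integrability completes the induction.

\textbf{Failure of uniform continuity: the models.} Fix a leak in $\Gamma_u$ that ends at $(j,v)$, with $k\in K_j$, $v\in A_k$ and $u\notin A_k$. Let $\mathcal E$ be the set of edges $(p,q)$ of $G$ with $u\preceq p$. Let $(\xi_w)_{w\in V}$ be independent signs, and put
\[
\xi'_w:=\begin{cases}\xi_u\xi_w&\text{if }u\preceq w,\ w\ne u,\\ \xi_w&\text{otherwise,}\end{cases}
\qquad\qquad
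\sigma_w:=\begin{cases}1&\text{if }w=u,\\ \xi_w&\text{otherwise.}\end{cases}
\]
The $\xi'_w$ are again independent signs, and $\sigma_w=\xi'_u\xi'_w$ whenever $u\preceq w$. For $e=(p,q)\in\mathcal E$ define
\[
\eta_e:=\sigma_p\sigma_q=\xi'_p\xi'_q .
\]
So $\eta_e$ is a function of $(\xi_p,\xi_q)$, and also a function of $(\xi'_p,\xi'_q)$.

For $t\in V$, let $\eta^t$ list the $\eta_{(p,q)}$ with $q\in\AN(t)$. Choose an injection $c_t$ of such lists into the integers, and an injection $c'_t:\{-1,1\}^{\AN(t)}\to[0,1]$. For $0<\varepsilon<1/2$ set
\[
X_t:=c_t(\eta^t)+\varepsilon c'_t(\xi_{\AN(t)}),\qquad Y_t:=c_t(\eta^t)+\varepsilon c'_t(\xi'_{\AN(t)}),
\]
and let $\mu_\varepsilon,\nu_\varepsilon$ be the laws of $X,Y$. They are supported in a fixed compact set. Each $X_t$ is an injective function of $\xi_{\AN(t)}$, so $X$ is an SCM on $G$ with noises $\xi$. Likewise, $Y_t$ is an injective function of $\xi'_{\AN(t)}$, and $Y$ is an SCM on $G$ with noises $\xi'$.

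The pair $(X,Y)$ is $H$-bicausal. Indeed, given the blocks before $b$, the vector $\xi_b$ is uniformly distributed and $\xi'_b$ is its image under a bijection. This bijection depends on the earlier blocks only if $u\preceq b$ and $u\notin b$, and then only through $\xi_u$. In that case $\PA_H(b)$ contains some $w$ with $u\preceq w$. The pair $(X_w,Y_w)$ determines $\xi_u$, directly if $w=u$ and as $\xi_w\xi'_w$ otherwise. So the conditional law of $(X_b,Y_b)$ depends only on the parent blocks and has the required marginals. Hence $W_H(\mu_\varepsilon,\nu_\varepsilon)\le\varepsilon\sqrt d$.

\textbf{The loss.} All action coordinates take values in $\{-1,1\}$. Consider a move of the leak, inside a term $i$ and along an edge $e=(p,q)\in\mathcal E$. As $q\in B_i$, Lemma~\ref{lem:sets}(c) gives a chain to some $(i,z)$ with $q\in\AN(z)$. Its initial vertex $z_0$ satisfies $q\in\AN(z_0)$. So there is a Lipschitz function $s:\Rb\to[-1,1]$, independent of $\varepsilon$, with $s(X_{z_0})=s(Y_{z_0})=\eta_e$. Relay $s$ along the chain, and call the output of this relay the output of the move.

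Next, give a new coordinate, called a \emph{report}, to the control through which each switch of the leak passes. Give a final report to $k$. The switches cut the leak into segments, each inside one term and possibly without moves. For each segment, add to its term the penalty
\[
\Big|\tau_{\rm end}-\tau_{\rm start}\prod_{\text{moves of the segment}}(\text{output of the move})\Big| .
\]
Here $\tau_{\rm start}$ and $\tau_{\rm end}$ are the reports at the two ends of the segment, with $\tau_{\rm start}:=1$ for the first segment. This defines a bounded Lipschitz loss that does not depend on $\varepsilon$. Under both models every penalty takes values in $\{0,2\}$.

Under $\mu_\varepsilon$, each control $l$ can compute $\xi_{A_l}$ from $X_{S_l}$. The controls in the relay for $e=(p,q)$ have $p,q\in A_l$, and can play $\eta_e$. A control that reports at a vertex $w$ has $w\in A_l$, and can play $\sigma_w$. All penalties then vanish, so $\Vc(\mu_\varepsilon)=0$.

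Under $\nu_\varepsilon$, if all penalties vanish, the final report equals the product of the $\eta_e$ along the leak. This product is $\sigma_u\sigma_v=\xi'_u\xi'_v$. But the final report is a function of $\xi'_{A_k}$, and $\xi'_u\xi'_v$ is a sign independent of $\xi'_{A_k}$, because $v\in A_k$ and $u\notin A_k$. So every policy loses at least $2$ with probability at least $1/2$, and $\Vc(\nu_\varepsilon)\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{proof:iii}

Here all action coordinates are real and we relay the function $s(x_{z_0})=x_{z_0}$, so the losses are jointly convex. Let $\xi$ be a sign.

\textbf{Case 1: $\Sc$ is confounded.} By Theorem~\ref{thm:envelope} and $W_H\le W_G$, it suffices to find a finitely supported $\mu\in\Pc_G$ with $\Vc(\mu)>\Van(\mu)$. Lemma~\ref{lem:sets}(c) gives a chain with $n\ge1$ and $z_n\notin S_{k_n}$. Take the relay along it as the loss. Recall that $z_n\in A_{k_i}$ for all $i$.

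If $z_0=z_n$, let $X_{z_n}=\xi$ and let all other coordinates vanish. Then $\Van(\mu)=0$. With the actual observation sets $\rho_n$ is constant, so $\Vc(\mu)\ge\inf_c\Eb|\xi-c|=1$.

Otherwise, let $l$ be the largest index with $z_l\ne z_{l-1}$, so that $z_l=z_n$. There is a directed path from $z_n$ through $z_{l-1}$ to $z_0$ whose only vertex in $A_{k_l}$ is $z_n$. Let $\eta$ be a sign with $\mathbb P(\eta=\xi\mid\xi)=3/4$. Set $X_{z_n}=\xi$, set $X_w=\eta$ at the other vertices of the path, and set all remaining coordinates to zero. This is an SCM on $G$. Playing $\rho_i=\xi$ for all $i\ge1$ shows that $\Van(\mu)\le\Eb|\eta-\xi|=1/2$.

With the actual observation sets, $\rho_l$ is a function of $\xi$ and $\rho_n$ is a function of $\eta$. For every $c\in\Rb$,
\[
\Eb\big[|\eta-c|\,\big|\,\xi\big]=\tfrac34|\xi-c|+\tfrac14|\xi+c|\ge\tfrac12+\tfrac12|\xi-c|,
\]
and the same holds with $\xi$ and $\eta$ exchanged. The expected loss is therefore at least
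\[
\Eb|\eta-\rho_l|+\Eb|\rho_l-\rho_n|\ge\tfrac12+\tfrac12\Eb|\xi-\rho_l|+\Eb|\rho_l-\rho_n|\ge\tfrac12+\tfrac12\Eb|\xi-\rho_n|\ge\tfrac34 .
\]
Hence $\Vc(\mu)\ge3/4>\Van(\mu)$.

\textbf{Case 2: $\Sc$ is unconfounded and has a short leak.} Now $\Vc=\Van$. There is an edge $v\to u$ inside a block $b$, with $k\in K_j$, $v\in A_k$ and $u\in B_j\setminus A_k$. Choose a chain to some $(j,z)$ with $u\in\AN(z)$. The loss is the relay along this chain, plus the penalty $|\rho_n-\tau|$ in the term $j$, where $\tau$ is a new coordinate of the control $k$.

Fix a directed path from $u$ to $z_0$. It avoids $A_k$. For $\varepsilon\ge0$, let $\mu_\varepsilon$ be the law of the vector that equals $\xi$ on this path, $\varepsilon\xi$ at $v$, and zero elsewhere. This is an SCM on $G$, with the sign drawn at $v$ if $\varepsilon>0$ and at $u$ if $\varepsilon=0$.

Couple $\mu_\varepsilon$ and $\mu_0$ by using the same $\xi$. In both models the sign is drawn in the block $b$, and every other block is a deterministic function of its parents. So this coupling is $H$-bicausal, and $W_H(\mu_\varepsilon,\mu_0)\le\varepsilon$.

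For $\varepsilon>0$ we have $\Van(\mu_\varepsilon)=0$, since $u\in A_{k_i}$ for all $i$ and $v\in A_k$, so that every coordinate can be set to $\xi$. Under $\mu_0$ we have $X_{A_k}=0$. Then $\tau$ is constant, and $\Van(\mu_0)\ge\inf_c\Eb|\xi-c|=1$. Thus $\Vc$ is discontinuous at $\mu_0$. \qed

\end{document}
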